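# Exchanging Jobs Instead of Rejecting Them: Sharper Guarantees for DNN Resource Scheduling and Four-Dimensional Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster that trains deep neural networks (DNNs) must decide which jobs to admit and how many workers and parameter servers each one receives. The scheduler of Yu, Wu, Ji and Liu does this with a randomized guarantee whose ratio depends on the utilities and can be zero. We give a deterministic scheduler for arbitrary non-increasing utilities. There are $n$ jobs with $L$-bit data, and $\tilde O$ hides a power of $L+\log n$ that depends on the fixed accuracy and number of resources. We prove three results.

i) With four resource types, ratio $1-\epsilon$ is reached in time $\tilde O(n^{\lceil 2/(3\epsilon)\rceil})$. For $L=n^{o(1)}$, this improves the best published exponent for four-dimensional knapsack, which is about $3/(2\epsilon)$.

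ii) With four resource types, ratio $2/3-\delta$ is reached in time $\tilde O(n)$. If the jobs have equal utility, ratio $2t/(2t+1)-\delta$ is reached in time $\tilde O(n^t)$. Exceeding $2/3$ or $2t/(2t+1)$ would solve 3-SUM or $(2t+1)$-SUM, respectively, in the same time.

iii) With any fixed even number $R\ge6$ of resource types, ratio $1-\epsilon$ is reached in time $\tilde O(n^{\lceil (R-2)/(4\epsilon)\rceil})$.

## I. Introduction

DNN training jobs in a shared cluster compete for several resources at once, typically GPUs, CPUs, memory and storage. The value of a job falls as its completion time grows, and that time depends nonlinearly on its numbers of workers and parameter servers (PSs). Yu, Wu, Ji and Liu [1] modeled this situation and split it into an allocation problem for each job and a multi-dimensional knapsack problem (MKP) for admission.

Their main theorem gives, with a stated success probability, the ratio $(1-\epsilon_2)\mu'/\mu^*$. Here $\epsilon_2$ is the accuracy of the MKP step, and $\mu^*$ is the largest utility of a job at its optimal completion time. The number $\mu'$ is the smallest utility of a job after that time is multiplied by a factor of at least 28. One job with a tight deadline therefore makes the ratio zero.

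Part of this loss can be removed with existing tools. The allocation problem can be solved exactly by the planar integer programming algorithm of [2], and any approximation scheme for MKP then gives ratio $1-\epsilon$. We take this combination as the baseline. Its weakness is the admission step. For the four resources used in [1], the scheme of Bringmann, Kulik and Węgrzycki [3] has exponent about $3/(2\epsilon)$, and its time bound is never below $n^4$. The known barrier from $k$-SUM is only about $1/(2\epsilon)$.

Rounding-based schemes reject some jobs of an optimal solution to make room for rounding errors. We show that much of this room can be obtained by exchanging a job for another of almost equal utility. Our contributions are as follows. Throughout, the data have $L$ bits, and $R$, the integer $t\ge1$ and $\delta\in(0,1)$ are fixed.

- For $R=4$ we obtain, deterministically and with no capacity violation, the ratio
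$$1-\frac1{\lceil 3t/2\rceil+1}-\delta$$
in time $\tilde O(n^t)$. For $L=n^{o(1)}$, this reduces the leading term of the exponent from $3/(2\epsilon)$ to $2/(3\epsilon)$.
- For $t=1$ this ratio is $2/3-\delta$, which meets the 3-SUM barrier. For $R=4$ and equal utilities we meet the corresponding barrier for every $t$. That case includes maximizing the number of jobs that finish by their deadlines.
- For even $R\ge6$ and $L=n^{o(1)}$, we reduce the leading term from $(R-1)/(2\epsilon)$ to $(R-2)/(4\epsilon)$.

Section II discusses earlier work and Section III states the model. Section IV gives the algorithm and its analysis. Section V compares the guarantees, and Section VI lists what remains open.

## II. Related Work

Optimus [4] allocates workers and PSs by a greedy rule based on a fitted speed model. Bao et al. [5] give an online primal-dual scheduler for a different model. We use the formulation and decomposition of [1] unchanged.

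The admission step in [1] uses the scheme of Frieze and Clarke [6]. Caprara et al. [7] improved its running time to $O(n^{\lceil R/\epsilon\rceil-R})$. Kulik and Shachnai [8] reduced $k$-SUM to two-dimensional knapsack. Recent algorithms for $(2t+1)$-SUM [9], [10] beat the classical exponent $t+1$, but by less than $0.1$; see the discussion in [3].

The closest work is [3]. It gives ratio $1-\epsilon$ in time $n^{\lceil (R-1)/(2\epsilon)\rceil}+n^R$, up to logarithmic factors. It also gives ratio $2/3-\delta$ in near-linear time for $R=2$. Its bounds hold for real inputs, whereas ours carry a power of $L$. Our speedups therefore concern $L=n^{o(1)}$, which includes numbers that fit in a machine word.

We borrow two ideas from [3]: the treatment of low-utility jobs in Lemma 2, and meet in the middle through range searching. Our disjoint candidate lists are a form of color coding [11]. Rounding the distance of a demand from a reference value appears in [12], where the reference is the capacity. The new ingredients are the exchange argument (Lemmas 4 and 5) and the results on linear orders (Lemmas 6–8).

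## III. System Model and Problem Formulation

### A. General Problem Formulation

There are $n$ jobs and a set $\mathcal R$ of $R$ resources with capacities $C^r$. Job $i$ reserves $v_i^r$ units of resource $r$. Each of its workers uses $O_i^r$ units and each of its PSs uses $G_i^r$ units. Its utility $\mu_i\ge0$ is a non-increasing function of its completion time $\tau_i(w,p)$ with $w$ workers and $p$ PSs. The problem of [1] is

$$
\begin{aligned}
\text{Maximize }\ &\sum_i \mu_i(\tau_i(w_i,p_i))\,x_i\\
\text{subject to }\ &\sum_i v_i^r x_i\le C^r &&\forall r,\\
&(O_i^rw_i+G_i^rp_i)\,x_i\le v_i^r &&\forall i,r,\\
&w_i,p_i\in\mathbb Z_{\ge1},\quad x_i\in\{0,1\} &&\forall i.
\end{aligned}\tag{1}
$$

We write OPT for its optimal value. We take $R\ge4$ to be even; other cases can be padded with unused resources.

### B. Training Speed Modeling

For synchronous and asynchronous training, respectively, the completion times derived in [1] have the forms

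$$
\theta_1w+\theta_2p+\theta_3+\frac{\theta_4w}{p}+\frac{\theta_5}{w}
\qquad\text{and}\qquad
\theta_1+\frac{\theta_2p}{w}+\frac{\theta_3}{w}+\frac{\theta_4}{p}.\tag{2}
$$

The coefficients are nonnegative and depend on the job.

### C. Input Conventions

Demands and capacities are integers in $[0,2^L)$. The coefficients in (2) are fractions of $L$-bit integers. Every worker and every PS uses a positive amount of some resource. Each $\mu_i$ is given by an oracle with integer values in $[0,2^L)$, which we call once.

The notation $\tilde O$ hides constants and a power of $L+\log n$. Both may depend on $R$, $t$ and $\delta$.

## IV. Solution Approach

Fix an integer $K\ge 2(R+2)/\delta$, and put $\gamma=2/K$ and $m=RK^2$.

For $0<\eta\le1$, partition the nonnegative integers into *$\eta$-bands*: the set $\{0\}$, followed by consecutive intervals $[z,\lfloor(1+\eta)z\rfloor]$. Two numbers $a,b$ in one band satisfy $|a-b|\le\eta\min(a,b)$. For $M\ge2$, only $O(\eta^{-1}\log M)$ bands meet $[0,M]$.

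The algorithm has four steps.

*Step 1) Solving the allocation problem exactly.* We use the following theorem of Del Pia, Hildebrand, Weismantel and Zemmer [2]. Given a rational polygon and a rational polynomial of degree at most three in two variables, one can find in polynomial time a minimizer over the integer points of the polygon, or decide that there are none.

**Lemma 1 (Allocation).** *For each job, in time $L^{O(1)}$ one can find a feasible pair $(w,p)$ of minimum completion time, or decide that none exists.*

*Proof.* The feasible pairs are the integer points of a polygon inside $[1,2^L]^2$. For rational $T$, both forms in (2) make $wp(\tau(w,p)-T)$ a polynomial of degree at most three. Minimizing it finds a feasible pair with $\tau\le T$ whenever one exists.

The values of $\tau$ at feasible pairs are fractions of $O(L)$-bit integers. They are thus at most $2^{O(L)}$, and distinct values differ by at least $2^{-O(L)}$. Bisection on $T$ finds a minimizer in $O(L)$ steps. ∎

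Since $\mu_i$ is non-increasing, this pair is optimal whenever job $i$ is admitted. Discard the jobs with no feasible pair or with zero utility. For a remaining job $y$, write $u(y)$ for its optimal utility and $v(y)=(v^r(y))_r$ for its reservation. Extend both additively to sets. Problem (1) becomes the MKP

$$\max\{u(X):v(X)\le C\}.$$

Steps 2–4 apply to every integer instance of this MKP.

*Step 2) Compressing the light jobs.* We try every power of two $U\le n2^L$. A job is *light* if $u(y)\le\gamma U$, and *heavy* otherwise.

**Lemma 2 (Light jobs, after [3]).** *In time $\tilde O(n)$ one can compute a family $\mathcal Y$ of $\tilde O(1)$ sets of light jobs with the following property. For every set $Z$ of light jobs, some $Y\in\mathcal Y$ satisfies*
$$v(Y)\le v(Z),\qquad u(Y)\ge(1-2\gamma)u(Z)-R\gamma U.$$

*Proof.* Put the light jobs at the leaves of a binary tree of height at most $h=\lceil\log_2(n+1)\rceil$, and let $\eta=\gamma/(2h)$. A leaf $y$ stores $\emptyset$ and $\{y\}$. An inner node forms all unions of one set from each child. It keeps one union for each combination of $\eta$-bands of the $R+1$ totals $u,v^1,\dots,v^R$.

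Each node keeps $\tilde O(1)$ sets, stored by pointers. Let $\mathcal Y$ be the family at the root, or $\{\emptyset\}$ if there are no light jobs. By induction on the height, every set of light jobs is matched by a member of $\mathcal Y$ within a factor $(1+\eta)^h\le1+\gamma$ in all totals.

Given $Z$, consider the fractional knapsack problem on $Z$ with capacities $(1-\gamma)v(Z)$. Its value is at least $(1-\gamma)u(Z)$, and an optimal vertex has at most $R$ fractional coordinates. Rounding down gives $Z'\subseteq Z$ with
$$v(Z')\le(1-\gamma)v(Z),\qquad u(Z')\ge(1-\gamma)u(Z)-R\gamma U.$$
The member of $\mathcal Y$ that matches $Z'$ has the required properties. ∎

*Step 3) Organizing the heavy jobs into lists and cells.* We try every number $k\le K$ of *slots*, and every set of at most $K^2$ positions in the binary expansions of the job indices. For each slot we try a bit pattern on these positions and a $\gamma$-band of utility. Different slots must receive different patterns.

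The *list* of a slot consists of the heavy jobs with its pattern and its band. The lists are disjoint, and there are $\tilde O(1)$ systems of lists. We skip systems with an empty list.

Each list is refined $m$ times. Its only *cell* of level 0 is the list itself. The *gap* of a job $y$ in a cell $Q$, for resource $r$, is
$$v^r(y)-\min_{z\in Q}v^r(z).$$
To form the next level, split each cell so that two jobs stay together exactly when their gaps lie in the same $(1/K)$-band for every resource.

A cell has at most $O(KL)^R$ children, so a list has $\tilde O(1)$ cells in all. In each cell and for each $r$, choose a job of minimum $v^r$ and call it the *$r$-representative*.

*Step 4) Completing plans.* A *plan* specifies a set $Y\in\mathcal Y$, a partition $\mathcal R=\mathcal R_A\cup\mathcal R_B$, and one cell $Q_i$ of each list. It also gives each slot one of three roles:

- an *empty* slot receives no job;
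- a *fixed* slot receives a specified representative of $Q_i$;
- an *open* slot will receive some job of $Q_i$.

Finally, it partitions the open slots into sets $H,A,B$ with
$$|H|\le t,\qquad |H|+|A|\le2t,\qquad |H|+|B|\le2t.\tag{3}$$
Parts of either partition may be empty. There are $\tilde O(1)$ plans.

A *completion* chooses the jobs of the open slots. Slot $i$ is *charged* $\max_{z\in Q_i}v^r(z)$ in resource $r$ if $(i,r)\in(A\times\mathcal R_B)\cup(B\times\mathcal R_A)$. In all other cases it is charged the demand of its job, or zero if it is empty.

The completion is *valid* if, for every $r$, the charges and $v^r(Y)$ sum to at most $C^r$. Charges never understate demands, so a valid completion together with $Y$ is a feasible set of jobs.

**Lemma 3 (Search).** *Given a plan, in time $\tilde O(n^t)$ one can find a valid completion or decide that there is none.*

*Proof.* The constraints for $\mathcal R_A$ depend only on the choices for $H\cup A$. Split $A=A_1\cup A_2$ with $|A_2|=\min(|A|,t)$. By (3), $|H|+|A_1|\le t$.

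Store the total $\mathcal R_A$-demands of the at most $n^t$ choices for $A_2$ in a range tree. In fixed dimension, this structure takes near-linear time to build, and in polylogarithmic time it returns a point in a query box or reports that there is none [13]. Query the residual capacity left by each of the at most $n^t$ choices for $H\cup A_1$. This marks, with a witness, every choice for $H$ that extends to $A$ within the $\mathcal R_A$-constraints.

Do the same for $B$ and $\mathcal R_B$. A valid completion exists exactly when some choice for $H$ is marked in both passes. ∎

**Algorithm 1.**

1. Compute the allocations and utilities by Lemma 1.
2. For every $U$, every system of lists and every plan, run the search of Lemma 3.
3. Admit the feasible set of largest utility found, or the empty set if none was found.

### A. Performance Analysis

Assume $\mathrm{OPT}>0$, and consider the value $U$ with $U\le\mathrm{OPT}<2U$. Fix an optimal solution, with light part $Z$ and heavy jobs $y_1,\dots,y_k$. Then $k<2/\gamma=K$.

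One bit position for each pair suffices to distinguish the indices of these jobs. Hence some system of lists has $y_i$ in list $i$ for every $i$. Fix this system and let $S=\{1,\dots,k\}$.

Let $Q_i(\ell)$ be the level-$\ell$ cell containing $y_i$, and let $g_i^r(\ell)$ be the gap of $y_i$ in that cell. The gaps are non-increasing in $\ell$. The splitting rule gives
$$|v^r(z)-v^r(y_i)|\le g_i^r(\ell-1)/K\qquad\text{for all }z\in Q_i(\ell),\ \ell\ge1.\tag{4}$$

Thus exchanging $y_i$ for the $r$-representative of $Q_i(\ell)$ saves $g_i^r(\ell)$ in resource $r$, while (4) bounds the harm in the other resources. We first choose the levels so that savings and harms can be compared across slots.

**Lemma 4 (Separation).** *There are levels $\ell_i\in\{1,\dots,m\}$ and, for each resource $r$, a linear order on $S$ such that*
$$i\text{ precedes }j\text{ in order }r\quad\Longrightarrow\quad g_i^r(\ell_i)\ge g_j^r(\ell_j-1).\tag{5}$$

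*Proof.* Fix $r$ and $i\ne j$, and omit the superscript. Call a pair of levels $(a,b)$ *bad* if
$$g_i(a)<g_j(b-1)\quad\text{and}\quad g_j(b)<g_i(a-1).$$
There cannot be two bad pairs $(a,b)$ and $(a',b')$ with $a<a'$ and $b>b'$, because they would give
$$g_i(a'-1)\le g_i(a)<g_j(b-1)\le g_j(b')<g_i(a'-1).$$
So the bad pairs have distinct sums $a+b$, and there are fewer than $2m$ of them.

Choose the levels independently and uniformly. The probability that some resource and some two slots have a bad pair is at most $R\binom k2\cdot 2/m<1$. Fix levels for which this does not happen.

For each $r$, any two of the intervals $[g_i^r(\ell_i),g_i^r(\ell_i-1)]$ now lie one weakly above the other. Ordering them by decreasing midpoint gives (5). Ties may be broken arbitrarily, since tied intervals are the same single point. ∎

For $F\subseteq S$, the *leader* of $F$ in an order is its first element in that order. Let $D(F)$ be the set of elements that lead $F$ in at least two orders, with $D(\emptyset)=\emptyset$. Always $|D(F)|\le R/2$.

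Call $F$ *searchable* if there are partitions $S\setminus F=H\cup A\cup B$ and $\mathcal R=\mathcal R_A\cup\mathcal R_B$ such that (3) holds and:

- every element of $A$ is preceded by an element of $F$ in each order of $\mathcal R_B$;
- every element of $B$ is preceded by an element of $F$ in each order of $\mathcal R_A$.

Taking $A=S\setminus F$ and $\mathcal R_A=\mathcal R$ shows that
$$|S\setminus F|\le2t\quad\Longrightarrow\quad F\text{ is searchable}.\tag{6}$$

**Lemma 5 (Exchange).** *Let $F$ be searchable, and let $Y\in\mathcal Y$ satisfy $v(Y)\le v(Z)$. Then some plan uses $Y$, has exactly the slots of $D(F)$ empty, and has a valid completion.*

*Proof.* Use the cells $Q_i(\ell_i)$ and the partitions that make $F$ searchable. Leave the slots of $D(F)$ empty. If $i\in F$ leads exactly one order $r$, fix it to its $r$-representative. Fix the other slots of $F\setminus D(F)$ to arbitrary representatives. The slots outside $F$ are open, and we complete them with their original jobs $y_i$.

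Fix a resource $r$. Since $v(Y)\le v(Z)$, it suffices to show that the total charge is at most $\sum_i v^r(y_i)$. If $F=\emptyset$, searchability forces $A\times\mathcal R_B$ and $B\times\mathcal R_A$ to be empty, so equality holds.

Otherwise, let $e$ lead $F$ in order $r$, and put $g=g_e^r(\ell_e)$. If slot $e$ is fixed, its charge is $v^r(y_e)-g$. If it is empty, its charge is $0\le v^r(y_e)-g$.

Another slot $j$ can be charged more than $v^r(y_j)$ only if it is fixed or is charged its cell maximum. In both cases $e$ precedes $j$ in order $r$. By (4) and (5), its excess is at most
$$g_j^r(\ell_j-1)/K\le g/K.$$
There are fewer than $K$ such slots, so the saving at $e$ covers all of them. ∎

It remains to find a searchable $F$ for which $D(F)$ has little utility. We do so by finding many searchable sets, not necessarily distinct, whose sets $D(F)$ are pairwise disjoint. The next three lemmas hold for any finite set $S$ with $R=2q$ linear orders.

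**Lemma 6 (Chains).** *For every integer $h\ge0$, at least one of the following holds.*

*(a) Some $F\subseteq S$ has $|S\setminus F|\le h$ and $|D(F)|\le q-1$.*

*(b) The orders form $q$ pairs such that the two orders of each pair begin with the same sequence of $h+1$ elements. We call this sequence the chain of the pair.*

*Proof.* Suppose that (a) fails. Then $D(S)=\{d_1,\dots,d_q\}$, and each $d_j$ leads exactly two orders. These are the pairs.

Fix $j$ and put $a_0=d_j$. Suppose that $1\le i\le h$, that both orders of pair $j$ begin with $a_0,\dots,a_{i-1}$, and that this sequence contains no $d_{j'}$ with $j'\ne j$. Let $F=S\setminus\{a_0,\dots,a_{i-1}\}$.

The elements $d_{j'}$ with $j'\ne j$ still lead all orders outside pair $j$. Since (a) fails, $D(F)$ contains one more element $a_i$. It must lead both orders of pair $j$, so the sequence extends. ∎

Below, $a_{<i}$ denotes $\{a_0,\dots,a_{i-1}\}$.

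**Lemma 7 (Four resources).** *Let $R=4$.*

*(a) There are $\lceil3t/2\rceil+1$ searchable sets whose sets $D(F)$ are pairwise disjoint.*

*(b) Either there are $2t+1$ such sets, or some searchable $F$ has $|D(F)|\le1$.*

*Proof.* We select sets in rounds $s=0,\dots,t$. Let $H$ be the union of the sets $D(F)$ selected so far. At the start of round $s$ we will have selected $s$ sets, with $|H|\le s$. Every new $F$ avoids $H$, which keeps $D(F)$ disjoint from those of earlier rounds.

In round $s$, apply Lemma 6 to $S\setminus H$ with $h=2t-s$. There are three cases.

*Case 1: alternative (a) holds.* The resulting $F$ has $|S\setminus F|\le s+h=2t$ and $|D(F)|\le1$. It is searchable by (6), and we select it.

Otherwise there are chains $a_0,\dots,a_h$ and $b_0,\dots,b_h$ in $S\setminus H$. Let $\mathcal R_A$ and $\mathcal R_B$ be their pairs of orders.

*Case 2: the chains meet.* Choose $z=a_i=b_j$ with $i$ minimal, and put
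$$A=a_{<i},\qquad B=b_{<j},\qquad F=S\setminus(H\cup A\cup B).$$
By minimality, $A$ avoids the second chain. Hence $A\cap B=\emptyset$, and $z$ precedes every element of $A$ in the orders of $\mathcal R_B$. The set $B$ avoids $\{a_0,\dots,a_i\}$, so $z$ precedes every element of $B$ in the orders of $\mathcal R_A$.

Also $|H|\le s\le t$ and $|A|,|B|\le2t-s$, so (3) holds. Thus $F$ is searchable. The element $z$ leads $F$ in all four orders, so $D(F)=\{z\}$. We select $F$.

*Case 3: the chains are disjoint.* For $i=0,\dots,h$, select
$$F_i=S\setminus(H\cup a_{<i}\cup b_{<h-i}).$$
These sets are searchable by (6), and the sets $D(F_i)=\{a_i,b_{h-i}\}$ are pairwise disjoint. We now have $s+h+1=2t+1\ge\lceil3t/2\rceil+1$ sets, and we stop.

Round 0 proves (b). For (a), it remains to treat the situation in which Case 3 never occurs. We then have $t+1$ sets and $|H|\le t+1$.

Repeat the following $\lceil t/2\rceil$ times: select $F=S\setminus H$ and add $D(F)$ to $H$. At each selection,
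$$|H|\le t+1+2(\lceil t/2\rceil-1)\le2t,$$
so $F$ is searchable by (6). The total number of sets is $t+1+\lceil t/2\rceil=\lceil3t/2\rceil+1$. ∎

**Lemma 8 (More resources).** *Let $R=2q\ge6$. For every integer $s\ge0$, there are sets $F_0,\dots,F_s\subseteq S$ with $|S\setminus F_i|\le(q-1)s$ whose sets $D(F_i)$ are pairwise disjoint.*

*Proof.* We use induction on $s$. For $s=0$, take $F_0=S$. For $s\ge1$, apply Lemma 6 with $h=(q-1)s\ge2s$.

If alternative (a) gives a set $F$, put $F_s=F$ and apply the induction hypothesis to $S\setminus D(F)$. The resulting sets avoid $D(F)$. Each omits at most $(q-1)+(q-1)(s-1)$ elements of $S$, as required.

Suppose that (a) fails, and let $a^1,\dots,a^q$ be the chains. Their prefixes of length $s+1$ are pairwise disjoint. Indeed, suppose $a^j_i=a^{j'}_{i'}$ with $j\ne j'$ and $i,i'\le s$. Deleting $a^j_{<i}\cup a^{j'}_{<i'}$ removes at most $2s\le h$ elements and leaves one element leading four orders. The remaining set has $|D|\le q-1$, so (a) would hold.

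Now put
$$F_i=S\setminus\Big(a^1_{<i}\cup\bigcup_{j=2}^q a^j_{<s-i}\Big),\qquad i=0,\dots,s.$$
This omits $i+(q-1)(s-i)\le(q-1)s$ elements. The sets $D(F_i)=\{a^1_i,a^2_{s-i},\dots,a^q_{s-i}\}$ are pairwise disjoint. ∎

**Theorem 9 (Overall approximation ratio).** *Under the conventions of Section III, Algorithm 1 deterministically returns a feasible solution of (1) with utility at least $(1-1/N-\delta)\,\mathrm{OPT}$, where*
$$N=\begin{cases}\lceil3t/2\rceil+1,&R=4,\\[2pt] \lfloor4t/(R-2)\rfloor+1,&R\ge6\text{ even}.\end{cases}$$
*For $R=4$, one may take $N=2t+1$ if the utilities $u(y)$ remaining after Step 1 are all equal, or are all at most $\mathrm{OPT}/(2t+1)$.*

*Proof.* We first find a searchable $F$ with
$$\sum_{i\in D(F)}u(y_i)\le\mathrm{OPT}/N.\tag{7}$$
For $R=4$, take the set from Lemma 7(a) whose $D(F)$ has the least utility. For $R\ge6$, do the same with Lemma 8 and $s=\lfloor2t/(q-1)\rfloor$; those sets are searchable by (6).

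If $R=4$ and all utilities are at most $\mathrm{OPT}/(2t+1)$, either alternative of Lemma 7(b) gives (7) with $N=2t+1$. Equal utilities satisfy this bound when $k\ge2t+1$. When $k\le2t$, take $F=\emptyset$.

Let $Y$ be the set that Lemma 2 provides for $Z$. By Lemmas 5 and 3, the algorithm finds a feasible solution consisting of $Y$ and one job from each list outside $D(F)$. Every job in list $i$ has utility at least $(1-\gamma)u(y_i)$. The total is therefore at least
$$
(1-\gamma)\sum_i u(y_i)-\frac{\mathrm{OPT}}N+(1-2\gamma)u(Z)-R\gamma U
\ \ge\ \Big(1-\frac1N-(R+2)\gamma\Big)\mathrm{OPT}.
$$
Finally, $(R+2)\gamma\le\delta$. ∎

**Theorem 10 (Running time).** *For fixed $R,t,\delta$, Algorithm 1 runs in time $\tilde O(n^t)$. In particular, for fixed $\epsilon\in(0,1)$, ratio $1-\epsilon$ is achieved in time $\tilde O(n^{\lceil2/(3\epsilon)\rceil})$ for $R=4$, and in time $\tilde O(n^{\lceil(R-2)/(4\epsilon)\rceil})$ for even $R\ge6$.*

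*Proof.* Step 1 takes time $nL^{O(1)}$. There are $\tilde O(1)$ values of $U$ and systems of lists. For each, the family $\mathcal Y$, the cells and the representatives are built in time $\tilde O(n)$. Each of the $\tilde O(1)$ plans then takes time $\tilde O(n^t)$.

With $t$ equal to the stated exponent, Theorem 9 has $N>1/\epsilon$. Choose $0<\delta\le\epsilon-1/N$. ∎

The next proposition is the reduction of [8], in the form given in [3], transferred to Problem (1). The $k$-SUM problem asks whether some $k$ of $n$ given integers sum to zero.

**Proposition 11 (Barrier).** *If an algorithm for (1) has ratio greater than $2t/(2t+1)$ and time $\tilde O(n^t)$, even just for equal utilities, then $(2t+1)$-SUM on $L$-bit integers can be solved in time $\tilde O(n^t)$.*

*Proof.* Let $k=2t+1$. Given $a_1,\dots,a_n$, put $M=1+\max_i|a_i|$ and
$$O_i^1=G_i^1=M+a_i,\qquad O_i^2=G_i^2=M-a_i.$$
Set $v_i^r=2O_i^r$, $C^1=C^2=2kM$ and $\mu_i\equiv1$, and leave the other resources unused. Every job can run with $w=p=1$.

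Adding the two capacity constraints shows that at most $k$ jobs fit. A set of $k$ jobs fits exactly when its numbers sum to zero. An algorithm with ratio greater than $(k-1)/k$ must return such a set if one exists. ∎

## V. Numerical Comparison

The table lists the ratios guaranteed for four resources in time $\tilde O(n^t)$, omitting the arbitrarily small $\delta$. The first row uses the ratio $t/(t+4)$ of [7] and, for $t\ge4$, the ratio $1-3/(2t+1)$ given by [3, Theorem 1.1].

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Lemma 1 with [7] or [3] | 1/5 | 1/3 | 3/7 | 2/3 | 8/11 |
| Theorem 9, arbitrary utilities | 2/3 | 3/4 | 5/6 | 6/7 | 8/9 |
| Theorem 9, equal utilities | 2/3 | 4/5 | 6/7 | 8/9 | 10/11 |
| Barrier of Proposition 11 | 2/3 | 4/5 | 6/7 | 8/9 | 10/11 |

These are worst-case bounds, and we report no experiments. The hidden power of $L+\log n$ is large, so we make no claim about practical speed.

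## VI. Conclusions

We replaced the randomized, utility-dependent guarantee of [1] by a deterministic one. For data of $n^{o(1)}$ bits, it also improves on what the best published knapsack schemes provide. With four resources, the ratio meets the $k$-SUM barrier in near-linear time for arbitrary utilities, and in time $\tilde O(n^t)$ for every $t$ when utilities are equal.

Two questions remain. For four resources and arbitrary utilities, there is a gap between our exponent $2/(3\epsilon)$ and the barrier $1/(2\epsilon)$. It is also open whether our exponents can be obtained for real inputs, with no dependence on $L$.
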